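# Compatible Function Approximation Forces Lookup Tables, and Gradient Dominance Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most guarantees for policy mirror descent (PMD) with function approximation assume that the policy class is approximately closed under the PMD update. Value-based methods make the analogous assumption of Bellman completeness. We show that in contextual MDPs, where each episode carries a prompt, a goal or an irrelevant background, these assumptions leave no room for function approximation beyond state aggregation. If the outputs of the model are chosen independently from a common function class, a small closure error forces that class to be close to a lookup table over a partition of the contexts. The same holds for Bellman completeness when outputs can be rescaled. The bounds do not depend on the number of contexts or on the size of the class, so the error of a neural network stays above a constant until the network is exponentially large. Variational gradient dominance faces no such obstruction. The proof rests on a dimension-free stability theorem: a family of events closed under Boolean operations up to error $\varepsilon$ is $O(\varepsilon)$-close to a Boolean algebra.

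## 1 Introduction

When every state can be updated separately, policy mirror descent (PMD) with entropy regularization replaces a policy $\pi$ by

$$
(T_\eta\pi)_{s,a}\;\propto\;\pi_{s,a}\,e^{-\eta Q^\pi_{s,a}}. \tag{1}
$$

With function approximation, the next policy must belong to a class $\Pi$. Analyses based on compatible function approximation (Sutton et al., 1999; Agarwal et al., 2021; Yuan et al., 2023; Alfano et al., 2023) assume that $\Pi$ nearly contains $T_\eta\pi$, and the error in this *closure* assumption becomes an error floor in their bounds. The usual hope is that a larger model makes the floor negligible.

Sherman, Koren and Mansour (2025a) question this hope. They argue informally that a larger class also has more policies whose updates must be represented, and they prove that PMD converges under a weaker condition, *variational gradient dominance* (VGD). Their formal separation is a three-state example in which one particular class satisfies VGD and violates closure. That class can be repaired by enlarging it. The example therefore leaves open whether closure can be obtained at a reasonable cost in capacity, and whether VGD behaves differently. We answer both questions.

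### 1.1 Main results

We study contextual MDPs. A state is a pair $(\omega,z)$, where the context $\omega$ comes from a very large set and stays fixed during the episode, and $z$ comes from a small set $Z$. There are two actions. A policy has one *head* $g_z(\omega)\in[0,1]$ for each $z$, and each head is chosen from a class $\mathcal G$, such as the networks of a given architecture.

**Theorem (informal).** *Suppose that in each context the advantage of some action depends on the later behavior of the policy. If the closure error is small, then $\mathcal G$ is close to the set of all functions that are constant on the cells of some partition of the contexts. The relation between the two errors does not depend on the context space, its distribution, or $\mathcal G$.*

We prove the same conclusion for Bellman completeness. In contrast, VGD follows in this setting from realizability alone. In arbitrary MDPs, we show that a VGD guarantee can be carried over to any larger convex class at polynomial cost.

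### 1.2 Discussion: the capacity each assumption requires

Consider a two-state task with discount $2/3$ and a uniformly random start. In state 1, action 0 ends the episode and action 1 leads to state 2. In state 2, both actions end the episode, and action 1 costs 1. All other costs are zero. The agent also observes $d$ uniformly random bits that affect nothing. Table 1 gives the capacity needed by a head class that can read each of these bits.

| Assumption | Error | Log-covering number |
|---|---|---|
| Realizability | $0$ | $O(\log d)$ suffices |
| VGD and convexity | $0$ | $O(\log d)$ suffices |
| Closure under (1) | below an absolute constant | at least $2^{d/2}/100$ |
| Bellman completeness, rescalable outputs | below an absolute constant | at least $2^{d/2}/100$ |

*Table 1. The bounds follow from Corollary 3 and Proposition 4.*

- **Neural networks.** Log-covering numbers of ReLU networks are polynomial in the number of weights (Haussler, 1992; Bartlett et al., 2019). Closure therefore requires $2^{\Omega(d)}$ weights here, although an optimal policy is constant.
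- **Robustness.** Perturbing costs and transitions by $\upsilon$, the latter in total variation, changes the closure error by at most $\upsilon/(1-\gamma)^2$. The results thus survive contexts that change with a small constant probability per step.
- **Scope.** We treat closure over the whole class, as in Bhandari and Russo (2024) and Appendix A of Sherman et al. (2025a). We do not cover assumptions made only along one run of an algorithm, or architectures whose heads share parameters or come from different classes. Our constants are very small, and we have not optimized them.

### 1.3 Additional related work

**Closure and completeness.** Chen and Jiang (2019) note that completeness is not monotone in the class, and show that for piecewise constant classes it amounts to bisimulation. In our setting, every approximately complete rescalable class must be close to such a class. Dong et al. (2020) construct MDPs whose optimal policies need large networks, whereas our obstruction persists when the optimal policy is trivial. Li, Zhang and Jiang (2026) show that local actor updates can fail without a compatibility assumption. We ask which classes can satisfy one.

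**Gradient dominance.** Sherman et al. (2025a,b) give convergence rates and sample complexity bounds under VGD. Bhandari and Russo (2024) show that realizability excludes spurious stationary points for suitable product classes in finite-horizon problems. Proposition 4 is a quantitative form of their argument. The construction in Theorem 5 borrows the shift argument used for spatially coupled codes (Yedla et al., 2012).

**Approximate algebras.** Kitaev (2024) proves that finite-dimensional approximate $C^*$-algebras are close to exact ones, with dimension-free bounds in operator norm. We follow his pattern of alternately extending and repairing an exact structure. Alekseev and Thom (2026) prove trace-norm stability for approximate homomorphisms defined on an exact algebra. In our problem errors are averaged, and no linear structure or exact algebra is given. To our knowledge, Theorem 7 is new.

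## 2 Preliminaries

**Discounted MDPs.** Costs lie in $[0,1]$, the discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We write $V(\pi)$ for the expected discounted cost, $Q^\pi$ for the action-value function, $\mu^\pi$ for the normalized occupancy measure, and $V^\star(\Pi)=\min_{\pi\in\Pi}V(\pi)$. We use the standard identities (Kakade and Langford, 2002; Sutton et al., 1999)

$$
\begin{aligned}
V(\tilde\pi)-V(\pi)&=H\,\mathbb E_{s\sim\mu^\pi}\langle Q^{\tilde\pi}_s,\tilde\pi_s-\pi_s\rangle,\\
\langle\nabla V(\pi),\tilde\pi-\pi\rangle&=H\,\mathbb E_{s\sim\mu^\pi}\langle Q^{\pi}_s,\tilde\pi_s-\pi_s\rangle .
\end{aligned}\tag{2}
$$

A class $\Pi$ is *$(C_\star,\varepsilon;v^\star)$-VGD* if every $\pi\in\Pi$ satisfies

$$
V(\pi)-v^\star\le C_\star\max_{\tilde\pi\in\Pi}\langle\nabla V(\pi),\pi-\tilde\pi\rangle+\varepsilon .
$$

We omit $v^\star$ when it equals $V^\star(\Pi)$.

**Function classes.** Let $(\Omega,\rho)$ be a finite probability space with full support, and let $\|f\|=\mathbb E_\rho|f|$. The distance $\operatorname{dist}$ to a set and the Hausdorff distance $\operatorname{Haus}$ refer to this norm. We write $\mathcal N(\mathcal G)$ for the number of balls of radius $1/10$ needed to cover $\mathcal G$. For a partition $\mathcal P$ of $\Omega$, let $\operatorname{Tab}(\mathcal P)$ and $\operatorname{Bool}(\mathcal P)$ be the sets of $[0,1]$-valued and $\{0,1\}$-valued functions that are constant on its cells.

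All classes are nonempty and topologically closed. A class $\mathcal G\subseteq[0,1]^\Omega$ is *standard* if it contains the constants and is invariant under $g\mapsto1-g$. It is *rescalable* if it is invariant under $g\mapsto\operatorname{clip}_{[0,1]}(\alpha g+\beta)$ for all real $\alpha,\beta$. Convexity is not assumed.

### 2.1 Problem setup

A *task* $\theta=(P,r)$ is an MDP on $Z=\{1,\dots,n\}$ with actions $\{0,1\}$. Transition probabilities may sum to less than one, and the remaining mass ends the episode. A task is *episodic* if every transition increases $z$. For $x\in[0,1]^Z$, where $x_z$ is the probability of action 1, define

$$
\Delta_z(\theta,x)=Q^x_{z,1}-Q^x_{z,0},\qquad 
\kappa(\theta)=\max_{z,x,x'}|\Delta_z(\theta,x)-\Delta_z(\theta,x')| .
$$

In an episodic task, $\Delta_z$ is a polynomial in $(\theta,x)$ that is affine in each $x_j$ and independent of $x_z$. We call $\kappa(\theta)$ the *coupling* of the task. It vanishes exactly when advantages do not depend on the policy, as in a bandit.

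A *contextual MDP* draws $\omega\sim\rho$ and runs a task $\theta_\omega$, which may depend on $\omega$ arbitrarily. The policy class is $\Pi=\mathcal G^Z$. With $S_u(p)=pe^u/(1-p+pe^u)$, the update (1) of $\pi=(g_z)_z$ is

$$
(T_\eta\pi)_z(\omega)=S_{-\eta\Delta_z(\theta_\omega,\pi(\omega))}\big(g_z(\omega)\big).
$$

We will use that $S_uS_v=S_{u+v}$ and $S_{-u}(p)=1-S_u(1-p)$. Also, $S_u(p)$ is $e^{|u|}$-Lipschitz in $p$ and $\frac14$-Lipschitz in $u$.

The *closure error* and the *inherent Bellman error* are

$$
\varepsilon_{\rm cl}=\frac1\eta\sup_{\pi\in\Pi}\max_z\operatorname{dist}\big((T_\eta\pi)_z,\mathcal G\big),\qquad
\varepsilon_{\rm be}=\sup_{f}\max_{z,a}\operatorname{dist}\big((\mathcal Tf)_{z,a}/H,\mathcal G\big).
$$

Here $f$ ranges over functions with $f_{z,a}/H\in\mathcal G$ for all $z,a$, and $\mathcal T$ is the Bellman optimality operator.

A small $\varepsilon_{\rm cl}$ is a weak requirement. Suppose the mean squared regression error of Alfano et al. (2023) is at most $\varepsilon_{\rm approx}$ throughout the class, under a sampling distribution with $v(\omega,z,a)\ge c\rho(\omega)$. Then $\varepsilon_{\rm cl}\le\sqrt{\varepsilon_{\rm approx}/c}$, because $S_u$ is Lipschitz in $u$.

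## 3 Approximately closed classes are lookup tables

**Theorem 1 (closure).** *For all $n,\gamma$ and $\kappa,\delta>0$ there is $\varepsilon>0$ with the following property. Take any contextual MDP whose tasks are episodic with coupling at least $\kappa$, any step size $\eta\in(0,1]$, and any standard class $\mathcal G$. If $\varepsilon_{\rm cl}\le\varepsilon$, then $\operatorname{Haus}(\mathcal G,\operatorname{Tab}(\mathcal P))\le\delta$ for some partition $\mathcal P$ of $\Omega$.*

**Theorem 2 (Bellman completeness).** *For every $\delta>0$ there is $\varepsilon>0$ with the following property. Take any contextual MDP with $\gamma\ge2/3$ in which some fixed pair $(z,a)$ never ends the episode, and any rescalable class $\mathcal G$. If $\varepsilon_{\rm be}\le\varepsilon$, then $\operatorname{Haus}(\mathcal G,\operatorname{Tab}(\mathcal P))\le\delta$ for some partition $\mathcal P$ of $\Omega$.*

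Conversely, both errors vanish for $\operatorname{Tab}(\mathcal P)$ when the task is constant on each cell. Coupling is necessary in Theorem 1, since log-linear policies are closed in a contextual bandit with linear costs.

**Corollary 3.** *Suppose the context includes $d$ independent uniform bits, each within distance $1/200$ of $\mathcal G$. If the hypotheses of either theorem hold for $\delta=1/200$, then $\ln\mathcal N(\mathcal G)\ge2^{d/2}/100$.*

The next two results show that VGD imposes nothing comparable.

**Proposition 4.** *Suppose the tasks are episodic and the start state is uniform on $Z$. If $\mathcal G^Z$ contains an optimal policy, then it is $((n+1)^n,0)$-VGD.*

For general MDPs, we let the agent draw a seed $i\in\{0,\dots,M\}$ from a distribution $w$ at the start of each episode. A *seeded policy* $(\pi_0,\dots,\pi_M)$ follows $\pi_i$ on seed $i$. It is an ordinary policy once the seed is included in the state.

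**Theorem 5 (enlarging a VGD class).** *Let $\Pi_0\subseteq\Pi_1$ be convex policy classes on any finite state and action sets, let $m\ge2$ be an integer, and let $M=m^6$. There are a seed distribution and a convex class $\Pi\subseteq\Pi_1^{M+1}$, both independent of the MDP, such that:*

1. *Every policy in $\Pi_1$ is followed by some member of $\Pi$ on a set of seeds of probability at least $1-2/m$.*
2. *In every MDP where $\Pi_0$ is $(C_\star,\varepsilon)$-VGD, the class $\Pi$ is*
$$\Big(m^5+3C_\star m,\;\;3\varepsilon+6(H^3+C_\star H^2)/m;\;\;V^\star(\Pi_0)\Big)\text{-VGD}.$$

Corollary 3, Proposition 4 and Theorem 5 are proved in Appendix B.

**Analysis overview.** An update combines several heads into a new one, which can then be placed at any state and combined again. Section 3.1 shows that this generates every continuous operation on heads. The nearly Boolean members of $\mathcal G$ therefore form an approximate Boolean algebra. Section 3.2 states that such a family is close to an exact algebra, and Section 3.3 concludes.

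### 3.1 Operations generated by the updates

Fix the parameters of one of the two theorems. An *instance* is any choice of the remaining data satisfying its structural hypotheses, and its *error* is $\varepsilon_{\rm cl}$ or $\varepsilon_{\rm be}$, respectively. For Theorem 1, put $\lambda=\eta\lceil1/\eta\rceil\in[1,2]$ and $\xi_\omega=(\theta_\omega,\lambda)$. These pairs lie in a compact set $\Xi$ determined by $n,\gamma,\kappa$. For Theorem 2, let $\Xi$ be a single point.

Call a continuous map $\varphi:\Xi\times[0,1]^k\to[0,1]$ *forced* if for every $\tau>0$ there is $\varepsilon>0$ such that every instance with error at most $\varepsilon$ satisfies

$$
\operatorname{dist}\big(\omega\mapsto\varphi(\xi_\omega,g_1(\omega),\dots,g_k(\omega)),\;\mathcal G\big)\le\tau
\qquad\text{for all }g_1,\dots,g_k\in\mathcal G .
$$

Constants, coordinates and $u\mapsto1-u$ are forced, as are uniform limits of forced maps. Compositions are forced too, because for each $\tau$ compactness gives a constant $K$ with $|\varphi(\xi,u)-\varphi(\xi,v)|\le\tau+K\|u-v\|_1$.

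**Lemma 6.** *In both settings, every continuous $\varphi:[0,1]^k\to[0,1]$ is forced.*

*Proof for closure.* Update head $z$ a total of $\lceil1/\eta\rceil$ times, keeping the other heads fixed and returning to a nearest member of $\mathcal G$ after each update. Each return costs at most $\eta\varepsilon_{\rm cl}$, and the remaining updates magnify this by at most $e^{2H}$. The total error is at most $2e^{2H}\varepsilon_{\rm cl}$, so the map

$$
(p,x)\mapsto S_{-\lambda\Delta_z(\theta,x)}(p) \tag{3}
$$

is forced.

Let $X=\Xi\times[0,1]^k$. Let $\mathcal J$ be the set of $F\in C(X)$ for which $(\xi,u,p)\mapsto S_{F(\xi,u)}(p)$ is forced. By the properties of $S$, it is a closed additive group.

List the finitely many functions $\lambda\,\partial_{x_j}\Delta_z(\theta,x)$, for $z,j\in Z$ and $x\in\{0,1\}^Z$, as $c_1,\dots,c_s$. Since $\Delta_z$ is multi-affine and the coupling is positive, $c:=\sum_ic_i^2>0$ on $\Xi$. Substitute a forced map $\psi$ for $x_j$ in (3), then substitute $0$, and subtract the two exponents. This gives

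$$
c_i\psi\in\mathcal J\qquad\text{for every forced }\psi\text{ on }X. \tag{4}
$$

For $F\in\mathcal J$, $t>0$ and large integers $N$, the map $S_F(t/N)$ is forced, and $NS_F(t/N)\to te^F$ uniformly. Hence $\mathcal J$ contains all real multiples of $c_ie^F$.

Let $\mathcal E$ be the closed linear span of $\{e^F:F\in\mathcal J\}$. We have shown that $c_i\mathcal E\subseteq\mathcal J$. Because $\mathcal J$ is a group, $\mathcal E$ is a closed algebra containing $1$. By the Weierstrass theorem it contains every continuous function of its members. Taking logarithms gives $\mathcal J\subseteq\mathcal E$.

By (4), $\mathcal E$ contains $c_i$ and $c_iu_j$. It therefore contains $1/c$, each coordinate $u_j=c^{-1}\sum_ic_i(c_iu_j)$, and every continuous function $F(u)$. For such $F$,

$$F=\sum_ic_i\,(c_iF/c)\in\mathcal J .$$

Thus $S_F(1/2)$ is forced. These maps are dense among the continuous maps into $[0,1]$. ∎

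*Proof for Bellman completeness.* Set $f_{z',0}=Hg$ and $f_{z',1}=Hh$ for all $z'$. At the pair $(z,a)$ that never ends the episode, the normalized backup is

$$B(g,h)=(1-\gamma)r_\omega(z,a)+\gamma\min(g,h).$$

Since $\gamma\ge2/3$, the function $v=1-B(g/2,h/2)/\gamma$ takes values in $[0,1]$. The cost cancels in a second backup: $B(v,v)=\gamma-\frac\gamma2\min(g,h)$. Rescaling is exact in $\mathcal G$, so $\min(g,h)$ is within $4\varepsilon_{\rm be}/\gamma\le6\varepsilon_{\rm be}$ of $\mathcal G$.

The forced maps thus form a lattice that contains the clipped affine functions of each coordinate. These functions can match $\varphi$ at any two points, so the lattice form of the Stone–Weierstrass theorem completes the proof. ∎

### 3.2 Digression: stability of Boolean algebras

**Theorem 7.** *There is an absolute constant $K$ with the following property. If a nonempty family $\mathcal B\subseteq\{0,1\}^\Omega$ satisfies $\operatorname{dist}(1-bb',\mathcal B)\le\varepsilon$ for all $b,b'\in\mathcal B$, then $\operatorname{Haus}(\mathcal B,\operatorname{Bool}(\mathcal P))\le K\varepsilon$ for some partition $\mathcal P$.*

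Refining a partition by one member of $\mathcal B$ at a time accumulates error, and stalls after about $1/\varepsilon$ steps. The error can be repaired, but each repair may destroy the finest part of the partition. The proof in Appendix A instead works with linear codes, which can be merged by addition. It assigns each code a resolution at every point, and uses a zero-sum game to select a code whose resolution cannot be improved.

### 3.3 Proof of the main results

*Proof of Theorems 1 and 2.* Fix a multiple $q$ of $3$ and a number $\tau>0$ with $1/q+(8K+2)\tau\le\delta$. Let $J=\lceil2/\tau\rceil$. Consider the following finitely many maps:

- the map $1-uv$;
- the average of $q$ variables;
- the ramps that rise linearly from $0$ to $1$ across one interval of the grid of mesh $1/(qJ)$.

By Lemma 6, there is $\varepsilon>0$ for which each of these maps sends members of $\mathcal G$ to within $\tau/2$ of $\mathcal G$. Let $\mathcal B$ be the set of Boolean functions within $\tau$ of $\mathcal G$.

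For $g\in\mathcal G$ and $j\le q$, one of the $J$ open grid intervals inside $[\frac{j-1}q,\frac jq]$ contains $g(\omega)$ with probability at most $\tau/2$. Applying its ramp shows that

$$
\mathbf 1[g>t_j]\in\mathcal B\quad\text{for some }t_j\in\big[\tfrac{j-1}q,\tfrac jq\big]. \tag{5}
$$

If $b,b'\in\mathcal B$, then $1-bb'$ is within $5\tau/2$ of some $g\in\mathcal G$. Rounding $g$ by (5) at a threshold in $[1/3,2/3]$ at most triples this distance. Theorem 7 therefore gives a partition with $\operatorname{Haus}(\mathcal B,\operatorname{Bool}(\mathcal P))\le8K\tau$.

Each $g\in\mathcal G$ is within $1/q$ of the average of the functions in (5), and hence within $1/q+8K\tau$ of $\operatorname{Tab}(\mathcal P)$. Conversely, each $f\in\operatorname{Tab}(\mathcal P)$ is within $1/q$ of an average of $q$ members of $\operatorname{Bool}(\mathcal P)$. Replace these by members of $\mathcal G$, at a cost of $(8K+1)\tau$. The resulting average is within $\tau/2$ of $\mathcal G$. ∎

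## 4 Conclusions and outlook

For the architectures studied here, a theory of contextual MDPs that needs a small closure error or a small inherent Bellman error applies only to approximate state aggregation. Gradient dominance allows much smaller classes. This confirms the informal motivation of Sherman et al. (2025a). Two questions remain.

- **Shared representations.** With a shared encoder, unions of tables can be closed. We do not know whether they are the only approximately closed classes of that kind.
- **Explicit constants.** Theorem 7 is linear in $\varepsilon$, but Lemma 6 uses compactness. The best dependence of $\varepsilon$ on $\delta$, $\kappa$ and $n$ is open.

## A Stability of Boolean algebras: Analysis

Let $\mathcal B$ satisfy the hypothesis of Theorem 7. We identify $\{0,1\}$ with $\mathbb F_2$, and $\lesssim$ hides absolute constants. Every Boolean function $\phi$ of $k$ variables has a NAND formula. Induction on that formula gives a constant $s_k$ such that

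$$
\operatorname{dist}(\phi(f_1,\dots,f_k),\mathcal B)\le s_k\Big(\varepsilon+\sum_i\operatorname{dist}(f_i,\mathcal B)\Big)
\quad\text{for all }f_i\in\mathbb F_2^\Omega. \tag{6}
$$

A *code* is a subspace $C\subseteq\mathbb F_2^\Omega$ containing the constant function $\mathbf 1$. Its *defect* is $\max_{f\in C}\operatorname{dist}(f,\mathcal B)$. Products of functions are pointwise.

### A.1 Repairing a code

We use the linearity test of Blum et al. (1993), in the form given by Bellare et al. (1996). For every $\mathbb F_2$-valued function $f$ on a finite $\mathbb F_2$-vector space, some linear function $\ell$ satisfies

$$\Pr_a[f(a)\ne\ell(a)]\le\Pr_{a,b}[f(a)+f(b)\ne f(a+b)].$$

**Lemma 8.** *For every $\beta>0$ there is $K_\beta$ such that the following holds. If a code $D$ has defect at most $\alpha$, there are a code $\tilde D$ of defect at most $\beta\alpha+K_\beta\varepsilon$ and a set $E$ with $\rho(E)\le60\alpha$ such that $\tilde D|_{\Omega\setminus E}=D|_{\Omega\setminus E}$.*

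*Proof.* For each $a\in D$, choose a nearest member of $\mathcal B$ and denote its value at $\omega$ by $f_\omega(a)$. Put

$$
e_\omega=\Pr_a[f_\omega(a)\ne a(\omega)],\qquad 
t_\omega=\Pr_{a,b}[f_\omega(a)+f_\omega(b)\ne f_\omega(a+b)].
$$

Then $\mathbb E_\rho e_\omega\le\alpha$ and $t_\omega\le3e_\omega$. Let $\ell_\omega$ be a linear function within $t_\omega$ of $f_\omega$, and let $E=\{e_\omega>1/60\}$. Markov's inequality gives $\rho(E)\le60\alpha$. Outside $E$ we have $t_\omega\le1/20$ and $\ell_\omega(a)=a(\omega)$, because distinct linear functions differ on half of $D$.

Draw $\tau$ uniformly from $[1/20,1/10]$, and draw $b_1,c_1,\dots,b_q,c_q$ uniformly from $D$, all independently, with $q$ odd. Let $\hat t_\omega$ be the fraction of pairs $(b_i,c_i)$ on which $f_\omega$ fails the test. Define

$$
\tilde a(\omega)=\mathbf 1[t_\omega\le\tau]\,\ell_\omega(a),\qquad
\hat a(\omega)=\mathbf 1[\hat t_\omega\le\tau]\,\operatorname{maj}_i\big(f_\omega(a+b_i)+f_\omega(b_i)\big).
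$$

The map $a\mapsto\tilde a$ is linear, and $\tilde a=a$ outside $E$. For fixed random choices, $\hat a$ is a Boolean function of $4q$ members of $\mathcal B$, so $\operatorname{dist}(\hat a,\mathcal B)\le s_{4q}\varepsilon$.

Fix $a$ and $\omega$, and write $t=t_\omega$. The variance of $\hat t_\omega$ is at most $t/q$. There are two ways to have $\hat a(\omega)\ne\tilde a(\omega)$.

- *The indicators differ.* If $t\le1/40$, Chebyshev's inequality bounds the probability by $1600t/q$. Otherwise it is at most $20\,\mathbb E|\hat t_\omega-t|\le20\sqrt{t/q}\le127t/\sqrt q$.
- *We have $t\le1/10$ and the majority differs from $\ell_\omega(a)$.* The votes are independent, and each is wrong with probability at most $2t\le1/5$. Chebyshev's inequality gives the bound $23t/q$.

Averaging over $a$ and $\omega$, we can fix the random choices so that

$$\mathbb E_a\operatorname{dist}(\tilde a,\mathcal B)\lesssim\alpha/\sqrt q+s_{4q}\varepsilon .$$

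Let $\tilde D=\{\tilde a:a\in D\}+\{0,\mathbf 1\}$. Write $\tilde a=\tilde b+\widetilde{a+b}$, apply (6), and average over $b$. The defect of $\tilde D$ is then $\lesssim\alpha/\sqrt q+(1+s_{4q})\varepsilon$. Take $q$ large in terms of $\beta$. ∎

### A.2 The resolution of a code

The function $\operatorname{rk}_C(A)=\dim C|_A$ is a matroid rank function, and it is positive on singletons. A *basis* of $A$ is a subset $B\subseteq A$ with $|B|=\operatorname{rk}_C(B)=\operatorname{rk}_C(A)$. By Edmonds (1970), the polytope

$$P_C=\{x\ge0:\ x(A)\le\operatorname{rk}_C(A)\text{ for all }A\}$$

is the convex hull of the indicators of the independent sets.

Let $x_C$ maximize $\sum_\omega\rho(\omega)\ln x(\omega)$ over $P_C$, and call $R_C=x_C/\rho$ the *resolution* of $C$. The vector $x_C$ is the lexicographically optimal base of Fujishige (1980). For $C=\operatorname{Bool}(\mathcal P)$, the resolution at $\omega$ is the reciprocal of the mass of its cell. We use the same definitions on subsets of $\Omega$, without renormalizing $\rho$.

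We need two properties. First-order optimality gives

$$
\mathbb E_\rho[y/x_C]\le1\qquad\text{for all }y\in P_C. \tag{7}
$$

Also, each set $F_t=\{R_C\le t\}$ is *tight*, meaning that $x_C(F_t)=\operatorname{rk}_C(F_t)$. To see this, note that tight sets are closed under unions and intersections by submodularity. By optimality, each $\omega$ lies in a tight set, and hence in a smallest one. If $\omega'$ belongs to that smallest set, moving a little mass from $\omega'$ to $\omega$ is feasible, so $R_C(\omega')\le R_C(\omega)$. Thus $F_t$ is a union of tight sets.

We compare codes by the pseudometric

$$
\mathsf D(C,C')=\mathbb E_\rho\min\{1,|\ln R_C-\ln R_{C'}|\}.
$$

**Lemma 9.**

1. *If $C'$ is a code on $\Omega'\subseteq\Omega$ and $C'\supseteq C|_{\Omega'}$, then $R_{C'}\ge R_C$ on $\Omega'$.*
2. *If two codes $C,C'$ on $\Omega$ have the same restriction to $\Omega\setminus E$, then $\mathsf D(C,C')\le3\rho(E)$.*

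*Proof.* (1) The quantity $\operatorname{rk}_C(A\mid F)=\operatorname{rk}_C(A\cup F)-\operatorname{rk}_C(F)$ is the dimension, on $A$, of the codewords that vanish on $F$. It cannot decrease when the code grows or $F$ shrinks. Put $F=\{R_C\le t\}$, $F'=\{R_{C'}\le t\}$ and $A=F'\setminus F$. Tightness of $F$ and $F'$ gives

$$
x_C(A)\le\operatorname{rk}_C(A\mid F)\le\operatorname{rk}_{C'}(A\mid F\cap F')\le x_{C'}(A).
$$

On $A$ we have $x_C>t\rho\ge x_{C'}$. So $A$ is empty for every $t$.

(2) Let $C_0$ be the common restriction. Extended by zero, $x_{C_0}$ lies in $P_C$. By part (1) and (7),

$$
\sum_{\omega\notin E}\rho(\omega)\Big|\ln\frac{R_{C_0}}{R_C}\Big|
\le\sum_{\omega\notin E}\rho(\omega)\Big(\frac{R_{C_0}}{R_C}-1\Big)\le\rho(E).
$$

The same holds for $C'$, and $E$ itself contributes at most $\rho(E)$. ∎

### A.3 Codes that do not grow under multiplication

Two points are *$L$-equivalent* if every function in $L$ takes the same value at both. The next lemma is related to Kneser's theorem for codes (Mirandola and Zémor, 2015). Its first step is a bounded-rank argument in the style of Flanders (1962).

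**Lemma 10.** *Let $C\subseteq L$ be codes on a disjoint union $B\sqcup B'$ of two bases of $C$. Suppose that $\dim(C+gC)\le\dim C+r$ for all $g\in L$. Then all but at most $18r$ points of $B'$ are $L$-equivalent to a point of $B$.*

*Proof.* **Step 1.** We find spaces $U\subseteq C\subseteq W$, each inclusion of codimension at most $2r$, with $gU\subseteq W$ for all $g\in L$.

The maps $f\mapsto gf \bmod C$, defined on $C$, form a linear space. Let $N_1$ be one of maximal rank $r_1\le r$. For any map $N$ in the space, let $s$ be the rank of the induced map $\ker N_1\to\operatorname{coker}N_1$. In suitable bases, corresponding submatrices of $N_1$ and $N$ are

$$
\begin{pmatrix}I_{r_1}&0\\0&0\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}*&*\\ *&I_s\end{pmatrix}.
$$

Let $A$ be the Schur complement of $I_s$ in the second. Then

$$
2r_1\ge\operatorname{rank}N+\operatorname{rank}(N+N_1)\ge2s+\operatorname{rank}A+\operatorname{rank}(A+I_{r_1})\ge2s+r_1 .
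$$

Passing to the kernel and cokernel of $N_1$ therefore at least halves the maximal rank. Repeat until it is zero. The domain and codomain each lose at most $r+r/2+\dots\le2r$ dimensions, which gives $U$ and $W$.

**Step 2.** Choose bases $I\subseteq B$ and $I'\subseteq B'$ of the matroid of $U$. Then $|B'\setminus I'|\le2r$, and the subspace $W_0\subseteq W$ of functions vanishing on $I$ has dimension at most $4r$. For $i\in I$, let $u_i\in U$ restrict to the unit vector $e_i$ on $I$. The vectors $v_\omega=(u_i(\omega))_{i\in I}$, for $\omega\in I'$, are linearly independent. Let $J\subseteq I'$ index those with at least two nonzero entries. We claim that $|J|\le8r$.

Let $\mathcal R$ be the $\mathbb F_2$-space of sets $T\subseteq J$ for which $\sum_{\omega\in T}v_\omega v_\omega^\top$ is diagonal. It is the annihilator of the functions $u_iu_j|_J$ with $i\ne j$. These products lie in $W_0$, so $\dim\mathcal R\ge|J|-4r$.

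By linear independence, the column space of $\sum_{\omega\in T}v_\omega v_\omega^\top$ is $\operatorname{span}\{v_\omega:\omega\in T\}$. For $T\in\mathcal R$, this span is therefore a coordinate subspace. Again by independence, the same holds for any intersection of members of $\mathcal R$.

Suppose $\omega$ belongs to some member of $\mathcal R$, and intersect all members containing it. Since $v_\omega$ alone does not span a coordinate subspace, the intersection contains another point $\omega'$. So $\omega\in T$ implies $\omega'\in T$. Each of these conditions holds on exactly half of $\mathcal R$, so they are equivalent. Every nonzero coordinate of $\mathcal R$ is thus repeated, which gives $\dim\mathcal R\le|J|/2$ and proves the claim.

**Step 3.** For $\omega\in I'\setminus J$ we have $v_\omega=e_{i(\omega)}$, with distinct indices $i(\omega)\in I$. Fix $g\in L$. The function $(g+g(i(\omega)))\,u_{i(\omega)}$ lies in $W_0$. On $I'\setminus J$ it vanishes except possibly at $\omega$, where it equals $g(\omega)+g(i(\omega))$. Hence $g$ separates at most $\dim W_0\le4r$ of the pairs $(\omega,i(\omega))$.

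A uniformly random $g\in L$ separates each inequivalent pair with probability $1/2$, so at most $8r$ pairs are inequivalent. The total number of exceptions is at most $2r+8r+8r$. ∎

**Lemma 11.** *Let $C\subseteq L$ be codes on $\Omega$, and let $\zeta=\mathbb E_{g\in L}\,\mathsf D(C,C+gC)$. There are a partition $\mathcal P$ and a set $\Omega'$ with $\rho(\Omega\setminus\Omega')\le72\zeta$ such that*

$$C|_{\Omega'}=L|_{\Omega'}=\operatorname{Bool}(\mathcal P)|_{\Omega'} .$$

*Proof.* Write $x=x_C$, $R=R_C$ and $F_t=\{R\le t\}$. Since $\Omega$ is tight, we can draw two independent random bases $B,B'$ of $C$, each containing $\omega$ with probability $x(\omega)$. Since $F_t$ is tight, $B_t=B\cap F_t$ and $B'_t=B'\cap F_t$ are almost surely bases of $F_t$. Let $Y$ be the set of points that are not $L$-equivalent to any point of $B$. Put

$$
G_t(g)=\operatorname{rk}_{C+gC}(B_t\cup B'_t)-\operatorname{rk}_C(F_t).
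$$

This is the rank of a map that depends linearly on $g$. It is therefore subadditive, and $\max_gG_t(g)\le2\,\mathbb E_gG_t(g)$. Apply Lemma 10 on $B_t\sqcup B'_t$, duplicating any common points, to get

$$
|B'_t\cap Y|\le36\,\mathbb E_gG_t(g). \tag{8}
$$

Fix $g$, and let $x'$, $R'$ and $F'_t$ refer to $C+gC$. Lemma 9 gives $F'_t\subseteq F_t$. By tightness of $F'_t$,

$$
\operatorname{rk}_{C+gC}(B_t\cup B'_t)\le x'(F'_t)+|B_t\setminus F'_t|+|B'_t\setminus F'_t| .
$$

Taking expectations over the bases gives

$$\mathbb E\,G_t(g)\le(x'-x)(F'_t)+x(F_t\setminus F'_t).$$

Integrate against $dt/t^2$ on $(0,\infty)$. A point $\omega$ contributes

$$
\rho(\omega)\frac{R'-R}{R'}+\rho(\omega)R\Big(\frac1R-\frac1{R'}\Big)
=2\rho(\omega)\Big(1-\frac R{R'}\Big),
$$

so the integral is at most $2\,\mathsf D(C,C+gC)$. Since $B'$ is independent of $Y$, the expected left side of (8) integrates to

$$\mathbb E\sum_{\omega\in Y}\frac{x(\omega)}{R(\omega)}=\mathbb E\,\rho(Y).$$

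Thus some $B$ has $\rho(Y)\le72\zeta$.

Let $\Omega'=\Omega\setminus Y$. Group its points by the point of $B$ to which they are equivalent, and add $Y$ to any one cell. On $\Omega'$, every member of $L$ is constant on cells. Since $C|_B=\mathbb F_2^B$, the code $C$ realizes every assignment of bits to the cells. ∎

### A.4 Proof of Theorem 7

By (6), there is an absolute constant $c_0$ with the following property. If $\alpha\ge\varepsilon$, the codes $C,C'$ have defect at most $\alpha$, and $g\in C+\{0,b\}$ for some $b\in\mathcal B$, then $C+C'$ and $C+gC$ have defect at most $c_0\alpha$.

Set $\beta=1/(2c_0)$ and $\alpha=\max\{1,s_1,2K_\beta\}\,\varepsilon$. Call a code *good* if its defect is at most $\alpha$. The code $\{0,\mathbf 1\}$ is good. By Lemmas 8 and 9, every code of defect at most $c_0\alpha$ is within $\mathsf D$-distance $O(\varepsilon)$ of a good code.

**Selecting a code.** Let $\chi$ clip real numbers to $[-1,1]$, and define the antisymmetric payoff

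$$
\Psi(C,C')=\mathbb E_\rho\,\chi(\ln R_C-\ln R_{C'}).
$$

It is $2$-Lipschitz in each argument with respect to $\mathsf D$. There are finitely many good codes, so the minimax theorem gives a distribution $\nu$ on them with $\mathbb E_{C'\sim\nu}\Psi(C,C')\le0$ for every good $C$. Such a distribution is a maximal lottery in the sense of Fishburn (1984). Consequently,

$$
\mathbb E_{C'\sim\nu}\Psi(D,C')\lesssim\varepsilon
\qquad\text{for every code }D\text{ of defect at most }c_0\alpha. \tag{9}
$$

Draw $C_1,C_2,C_3$ independently from $\nu$. By Lemma 9, $R_{C_1+C_2}\ge\max(R_{C_1},R_{C_2})$. At a fixed point $\omega$, let $y_1\le y_2\le y_3$ be the three log-resolutions in increasing order. Averaged over which code plays against the sum of the other two, the payoff at $\omega$ is at least

$$
\tfrac13\big[\chi(y_3-y_1)+\chi(y_3-y_2)+\chi(y_2-y_3)\big]=\tfrac13\chi(y_3-y_1).
$$

So (9) implies $\mathbb E\,\mathsf D(C_1,C_2)\lesssim\varepsilon$. Fix a good code $C$ with $\mathbb E_{C'\sim\nu}\mathsf D(C,C')\lesssim\varepsilon$. Every code $D\supseteq C$ of defect at most $c_0\alpha$ then satisfies

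$$
\mathsf D(C,D)=\Psi(D,C)\le\mathbb E_{C'\sim\nu}\big[\Psi(D,C')+2\,\mathsf D(C,C')\big]\lesssim\varepsilon. \tag{10}
$$

**Extracting the partition.** Let $b^*$ be a member of $\mathcal B$ farthest from $C$, and let $L=C+\{0,b^*\}$. Inequality (10) applies to $C+gC$ for every $g\in L$. Lemma 11 gives a partition $\mathcal P$ with

$$\operatorname{Haus}(C,\operatorname{Bool}(\mathcal P))\lesssim\varepsilon
\qquad\text{and}\qquad
\operatorname{dist}(b^*,C)\lesssim\varepsilon .$$

The second bound and the goodness of $C$ give $\operatorname{Haus}(\mathcal B,C)\lesssim\varepsilon$. The triangle inequality completes the proof. ∎

## B Deferred proofs

### B.1 Proof of Corollary 3

Each bit is within $1/100$ of $\operatorname{Tab}(\mathcal P)$ and, after rounding, within $1/50$ of $\operatorname{Bool}(\mathcal P)$. So there is a guess for the $d$ bits, constant on each cell, with expected Hamming error at most $d/50$. The error exceeds $d/10$ with probability at most $1/5$.

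A Hamming ball of radius $d/10$ has probability at most $2^{-d/2}$. In a cell of mass greater than $2^{1-d/2}$, at least half the mass therefore has error above $d/10$. The remaining cells, which we call light, have total mass at least $3/5$.

Fix any function $f$ and draw $b$ uniformly from $\operatorname{Bool}(\mathcal P)$. The light cells contribute independently to $\|b-f\|$, with total mean at least $3/10$. Hoeffding's inequality gives

$$\Pr[\|b-f\|\le1/5]\le\exp(-2^{d/2}/100).$$

A cover of $\mathcal G$ at radius $1/10$ covers $\operatorname{Bool}(\mathcal P)$ at radius $1/5$, and the bound follows. ∎

### B.2 Proof of Proposition 4

Fix $\pi\in\mathcal G^Z$ and let $G=\max_{\tilde\pi\in\mathcal G^Z}\langle\nabla V(\pi),\pi-\tilde\pi\rangle$. Let $\pi^\star$ be an optimal policy in the class. It is optimal from every state, since the start distribution has full support. Let $v(\omega,z)\ge0$ be the suboptimality of $\pi$ from $s=(\omega,z)$, and let $v_z=\mathbb E_\rho v(\omega,z)$. The Bellman equations give

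$$\langle Q^\pi_s,\pi_s-\pi^\star_s\rangle\ge v(\omega,z)-\sum_{j>z}v(\omega,j).$$

Each state is visited at most once, so $H\mu^\pi(\omega,z)/\rho(\omega)\in[1/n,1]$. Replacing head $z$ by that of $\pi^\star$ and using (2) yields $G\ge v_z/n-\sum_{j>z}v_j$. Hence

$$\sum_{j\ge z}v_j\le nG+(n+1)\sum_{j>z}v_j .$$

Backward induction gives $V(\pi)-V(\pi^\star)\le(n+1)^nG$. ∎

For the upper bounds in Table 1, take $\mathcal G$ to be the convex hull of $0$, $1$, the $d$ bits and their complements. By random sampling, each member is within $1/10$ of an average of $25$ generators, so $\ln\mathcal N(\mathcal G)\le25\ln(2d+2)$.

### B.3 Proof of Theorem 5

Write $|\pi-\pi'|=\frac12\max_s\|\pi_s-\pi'_s\|_1$. The first identity in (2), applied from each start state, gives $\|Q^{\pi'}-Q^\pi\|_\infty\le2H^2|\pi'-\pi|$. Hence

$$
\big|V(\pi')-V(\pi)-\langle\nabla V(\pi),\pi'-\pi\rangle\big|\le4H^3|\pi'-\pi|^2,
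\qquad
|\langle\nabla V(\pi),\pi'-\pi\rangle|\le H^2. \tag{11}
$$

Put $\sigma=m^{-3}$ and $N=m^5$. Let $w_0=1/m$ and $w_i=w_1(1-1/N)^{i-1}$ for $i\ge1$, with $w_1$ chosen so that $w_0+\dots+w_M=1$. Then $w_1\le2/N$ and $w_{M+1}\le2e^{-m}/N$. Define the convex class

$$
\Pi=\big\{(\pi_0,\dots,\pi_M)\in\Pi_0\times\Pi_1^M:\ |\pi_i-\pi_{i-1}|\le\sigma\text{ for all }i\ge1\big\}.
$$

**Part 1.** Move linearly from any point of $\Pi_0$ to the given policy in $m^3$ steps, and then stay there. The seeds below $m^3$ have total probability at most $1/m+2/m^2\le2/m$.

**Part 2.** Fix $\boldsymbol\pi\in\Pi$. Its value is $\sum_iw_iV(\pi_i)$. Let $G=\max_{\tilde{\boldsymbol\pi}\in\Pi}\langle\nabla V(\boldsymbol\pi),\boldsymbol\pi-\tilde{\boldsymbol\pi}\rangle$ and $e_i=V(\pi_i)-V^\star(\Pi_0)$. Note that $e_0\ge0$ and $|e_i|\le H$.

The shifted sequence $(\pi_0,\pi_0,\pi_1,\dots,\pi_{M-1})$ belongs to $\Pi$. By (11),

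$$
G+4H^3\sigma^2\ge\sum_{i=1}^Mw_i(e_i-e_{i-1})=\frac1N\sum_{i=1}^Mw_ie_i+w_{M+1}e_M-w_1e_0 .
$$

Multiplying by $N$ and adding $w_0e_0$ gives

$$
V(\boldsymbol\pi)-V^\star(\Pi_0)\le m^5G+6H^3/m+3e_0. \tag{12}
$$

It remains to bound $e_0$. For $\bar\pi\in\Pi_0$, set $\hat\pi_i=(1-\alpha_i)\pi_i+\alpha_i\bar\pi$ with $\alpha_i=(1+\sigma)^{-i}$. This sequence belongs to $\Pi$, because $\hat\pi_0=\bar\pi$ and

$$|\hat\pi_i-\hat\pi_{i-1}|\le(1-\alpha_i)\sigma+(\alpha_{i-1}-\alpha_i)=\sigma .$$

Since $\sum_{i\ge1}w_i\alpha_i\le2/(N\sigma)=2/m^2$, the second bound in (11) gives

$$G\ge\frac1m\langle\nabla V(\pi_0),\pi_0-\bar\pi\rangle-\frac{2H^2}{m^2}.$$

Maximizing over $\bar\pi$ and using VGD of $\Pi_0$ gives $e_0\le C_\star(mG+2H^2/m)+\varepsilon$. Substituting this in (12) proves the theorem. ∎
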